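# Coefficient-based distribution regression with dependent samples and finite moments: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study coefficient-based regularized distribution regression with indefinite kernels. The known error bounds require independent first-stage samples and labels with exponential tails. We remove both requirements. The samples may be $\beta$-mixing with coefficients $O(j^{-b})$ for any $b>0$, and the labels need only a conditional moment of some order $p>1$. We determine the minimax rate in the number of bags. It has four regimes, and our upper and lower bounds match up to constants, except on two boundary curves where they differ by a logarithm. The lower bounds hold already for ordinary kernel regression, and they show that even geometric mixing has an unavoidable logarithmic cost. The rate is attained by reweighting the labels through a convex program and iterating the coefficient-based algorithm. The main tool is a contraction inequality for $\beta$-mixing sequences. For independent samples, a finite variance gives the optimal rate with a sub-Gaussian confidence term and without saturation.

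**Keywords:** distribution regression; indefinite kernels; $\beta$-mixing; moment conditions; minimax rates

## 1. Introduction and main results

### 1.1. Introduction

Distribution regression predicts a real label from a probability distribution that is seen only through a finite sample. Let $\mathcal X$ be a compact metric space, and let $k$ be a continuous positive semi-definite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_k$. A distribution $x$ on $\mathcal X$ is represented by its mean embedding $\mu_x=\int k(\cdot,a)\,dx(a)$. These embeddings form a compact set $X_\mu\subset\mathcal H_k$.

The data arise in two stages. The first produces pairs $(x_i,y_i)$, $1\le i\le m$, where each $(\mu_{x_i},y_i)$ has law $\rho$ on $X_\mu\times\mathbb R$. The second draws a bag of $N$ points from each $x_i$. We write $\mu_i=\mu_{x_i}$, and $\hat\mu_i$ for the embedding of the empirical distribution of the $i$th bag. From the pairs $(\hat\mu_i,y_i)$ we want to estimate
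$$f_\rho(u)=\int y\,d\rho(y|u)$$
in the norm $\|\cdot\|_\rho$ of $L^2(\rho_{X_\mu})$, where $\rho_{X_\mu}$ is the marginal of $\rho$.

Let $K$ be a continuous kernel on $X_\mu\times X_\mu$, not necessarily symmetric or positive semi-definite. For $c\in\mathbb R^m$ put $f_c=\sum_ic_iK(\cdot,\hat\mu_i)$. The coefficient-based algorithm maps a label vector $\mathbf y$ to
$$\mathcal A_\lambda(\mathbf y)=f_{\hat c},\qquad \hat c=\arg\min_{c\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(f_c(\hat\mu_i)-y_i)^2+\lambda m\|c\|_2^2\Big\}.\tag{1.1}$$
Mao, Shi and Guo [2] analysed (1.1) for bounded labels. Guo and Liu [1, Theorem 1] extended their bound to labels satisfying
$$\int|y|^l\,d\rho(y|u)\le C\,l!\,M^l\qquad\text{for all integers } l\ge2.\tag{1.2}$$
Both papers assume that the first-stage pairs are independent. Bags collected over time are usually dependent, however, and large labels tend to occur in runs. We therefore work under the following two assumptions.

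**Assumption 1.** *There are $p>1$ and $M>0$ such that $\int|y|^p\,d\rho(y|u)\le M^p$ for almost every $u$.*

**Assumption 2.** *The triples $\xi_i=(\mu_i,\hat\mu_i,y_i)$ belong to a strictly stationary sequence $(\xi_i)_{i\in\mathbb Z}$. The law of $y_i$ given $(\mu_i,\hat\mu_i)$ is $\rho(\cdot|\mu_i)$, and $\mathbb E\|\hat\mu_i-\mu_i\|_{\mathcal H_k}^2\le B/N$.*

We measure dependence by the coefficient $\beta(j)$. This is the total variation distance between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge j}$ and the product of their laws. The noise need not be a martingale difference sequence.

For example, suppose that the first stage is stationary and that, given the first stage, all bag points are drawn independently. Then $\beta(j)$ is at most the corresponding coefficient of $(x_i,y_i)$, and one may take $B=\sup_ak(a,a)$. The condition on the law of $y_i$ holds when the label depends on $x_i$ only through $\mu_i$. This is not listed as an assumption in [1], but it is automatic when $k$ is characteristic.

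Our estimator has parameters $\lambda,\eta>0$ and $q\in\mathbb N$. Put $Y_i=\max\{1,|y_i|\}$ and
$$\mathcal U=\Big\{(f_c(\hat\mu_i))_{i\le m}:\ \frac1m\sum_if_c(\hat\mu_i)^2+\lambda m\|c\|_2^2\le1\Big\}.$$
Let $\hat\omega$ be the minimizer of least norm, over $\omega\in[0,1]^m$, of the convex function
$$\Gamma(\omega)=\eta^2\max_{\mathbf u\in\mathcal U}\frac1m\sum_i\omega_iY_i^pu_i^2+\frac1m\sum_i(1-\omega_i)Y_i^{2-p}.\tag{1.3}$$
The first term is a largest eigenvalue, so minimizing $\Gamma$ is a semidefinite program. That term measures how far the weighted sample is from satisfying Assumption 1. The second term charges for the weight removed. Starting from $f^{(0)}=0$, define
$$f^{(n)}=f^{(n-1)}+\mathcal A_\lambda\big((\hat\omega_iy_i-f^{(n-1)}(\hat\mu_i))_{i\le m}\big),\qquad \hat f=f^{(q)}.\tag{1.4}$$
With all weights equal to one and $q=1$, this is algorithm (1.1). Our goal is to find the best possible learning rate under Assumptions 1 and 2, and to show that (1.4) attains it.

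### 1.2. Assumptions and main results

The remaining assumptions are those of [1]. Let $L_K=\sum_\ell\sigma_\ell\,\phi_\ell\otimes\psi_\ell$ be the singular value decomposition of the integral operator of $K$ on $L^2(\rho_{X_\mu})$. Here $\sigma_\ell>0$, and the singular functions are taken continuous. Define
$$\Phi(u)=(\sqrt{\sigma_\ell}\,\phi_\ell(u))_\ell,\qquad\Psi(u)=(\sqrt{\sigma_\ell}\,\psi_\ell(u))_\ell .$$

**Assumption 3.** *There are $\kappa,L>0$ and $h\in(0,1]$ such that, for all $u,v\in X_\mu$ and in the norm of $\ell^2$,*
$$\|\Phi(u)\|,\|\Psi(u)\|\le\kappa,\qquad \|\Phi(u)-\Phi(v)\|,\|\Psi(u)-\Psi(v)\|\le L\|u-v\|_{\mathcal H_k}^h,$$
*and $K(u,v)=\langle\Phi(u),\Psi(v)\rangle$.*

This restates (1.13), (1.19) and (1.20) of [1] in coordinates, with $h$ the smaller of the two Hölder exponents. The factorization comes from [4].

**Assumption 4.** *For some $r\ge\frac12$, $f_\rho=\sum_\ell\sigma_\ell^rg_\ell\phi_\ell$ with $\sum_\ell g_\ell^2\le c_g^2$.*

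**Assumption 5.** *For some $\alpha>1$, $\sigma_\ell\le c_\alpha\ell^{-\alpha}$ for all $\ell$.*

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $q$ and on the numbers in the assumptions and mixing conditions, unless we say otherwise. Throughout,
$$t=\sqrt\lambda,\qquad d=t^{-1/\alpha},\qquad s=(1-2/p)_+,\qquad\vartheta_0=\min\{1,2-2/p\}.$$
Let $\mathcal D=\{1,2,4,\dots\}$. Put $\beta_1=1$, and $\beta_j=\beta(j)$ for $j\ge2$. The stochastic error is described by
$$U_j=\min\Big\{\beta_j,\frac{jd}m\Big\}^{\vartheta_0}\min\Big\{1,\frac j{mt}+\frac{\beta_j}{td}\Big\}^{s},\qquad\mathcal B_{m,\lambda}(J)=\sum_{j\in\mathcal D,\ j<J}\sqrt{U_j}.\tag{1.5}$$

**Theorem 1.** *Let Assumptions 1–5 hold and let $q\ge r/2$. Let $\delta\in(0,1)$, $D\ge1$ and $2\le J\in\mathcal D$. Suppose that*
$$\max\{N^{-h},\eta^2\}\le t\le1,\qquad J\le Dmt,\qquad\mathcal B_{m,\lambda}(J)\le D\eta.\tag{1.6}$$
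*Then, with confidence $1-\delta-10m\beta(J)/J$,*
$$\|\hat f-f_\rho\|_\rho\le C_{\delta,D}\big(\lambda^{r/2}+\eta+N^{-h/2}\big).$$

We apply this to two mixing classes. Under *polynomial mixing*, $\beta(j)\le c_\beta j^{-b}$ with $b>0$, define
$$\mathcal R_m=m^{-\frac{\vartheta r}{2r+\varrho}},\qquad \vartheta=\min\Big\{1,\frac{(2-2/p)\,b}{b+1}\Big\},\qquad\varrho=s_b+\frac{(\vartheta-s_b)_+}\alpha,\tag{1.7}$$
where $s_b=\min\{s,1/b\}$. Table 1 lists the four regimes. Under *geometric mixing*, $\beta(j)\le c_\beta e^{-c'j}$ with $c'>0$, define
$$\mathcal R_m=\Big(\frac{\log m}m\Big)^{\frac{\vartheta_0r}{2r+\vartheta_0/\alpha}}.\tag{1.8}$$

**Table 1.** The exponents in (1.7).

| Regime | Range | $\vartheta$ | $\varrho$ |
|---|---|---|---|
| I | $bs>1$ | $1$ | $\frac1b+\frac{1-1/b}\alpha$ |
| II | $0<s<\min\{b,1/b\}$ | $\frac{(1+s)b}{b+1}$ | $s+\frac{\vartheta-s}\alpha$ |
| III | $p\le2$ | $\frac{(2-2/p)b}{b+1}$ | $\frac\vartheta\alpha$ |
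| IV | $b<s$ | $\frac{(1+s)b}{b+1}$ | $s$ |

**Corollary 1.** *Let Assumptions 1–5 hold, with $q\ge r/2$ and $m\ge3$. Assume geometric mixing, or polynomial mixing with $b\ne s$ and $bs\ne1$. Take $\eta=\max\{\mathcal R_m,N^{-h/2}\}$ and $\lambda=\eta^{2/r}$. Then, with confidence $1-\delta$,*
$$\|\hat f-f_\rho\|_\rho\le C_\delta\big(\mathcal R_m+N^{-h/2}\big).\tag{1.9}$$
*If $b=s$ or $bs=1$, the same holds for large $m$ with $\mathcal R_m\log m$ in place of $\mathcal R_m$. In regime I, and under geometric mixing with $p\ge2$, (1.9) also holds with all weights equal to one.*

No estimator improves on $\mathcal R_m$.

**Theorem 2.** *Fix the numbers in Assumptions 1–5 and one of the two mixing classes. There is $c>0$ such that the following holds for all large $m$ and all $N$. There exist a finite set $\mathcal X$, a kernel $k$ and a positive semi-definite kernel $K$ such that, for every estimator $\tilde f$, some process satisfying the assumptions and the mixing condition has*
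$$\mathbb P\big(\|\tilde f-f_\rho\|_\rho\ge c\,\mathcal R_m\big)\ge\tfrac1{32}.$$
*The estimator may know $k$, $K$, $\rho_{X_\mu}$ and $x_1,\dots,x_m$. In regime I, and under geometric mixing with $p\ge2$, the labels can be taken bounded by $M$.*

The kernels in Theorem 2 depend on $m$, but the constants in the assumptions do not, and (1.9) is uniform over such kernels. In this sense $\mathcal R_m$ is the exact minimax rate whenever $N\ge\mathcal R_m^{-2/h}$, away from the two boundary curves.

For independent samples we also obtain exponential confidence.

**Theorem 3.** *Let the $\xi_i$ be independent, let Assumptions 1–5 hold with $p=2$, and let $q\ge r/2$. For $\delta\in(0,1)$ with $\log(2/\delta)\le m$, take*
$$\eta=\max\Big\{m^{-\frac{\alpha r}{2\alpha r+1}},\ \sqrt{\frac{\log(2/\delta)}m},\ N^{-h/2}\Big\},\qquad\lambda=\eta^{2/r}.$$
*Then $\|\hat f-f_\rho\|_\rho\le C\eta$ with confidence $1-\delta$, where $C$ does not depend on $\delta$. If (1.2) holds, the estimator with all weights equal to one satisfies the bound $C\eta\sqrt{\log(2/\delta)}$.*

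### 1.3. Related work and discussions

We first consider independent sampling, where the benchmark is the one-stage minimax rate $m^{-\alpha r/(2\alpha r+1)}$ of [5]. Corollary 1 of [1] reaches it for $\frac12\le r\le2$ under (1.2), up to a possible power of $\log m$. Its confidence factor is $(\log(13/\delta))^{2r+4}$ or $(\log(13/\delta))^5$. Theorem 3 needs only a second moment, covers every $r\ge\frac12$, has an additive confidence term, and uses smaller bags. For $r\le2$, its last statement applies to algorithm (1.1) itself. Table 2 summarizes the comparison.

**Table 2.** The last column is the bag size, up to logarithms, that gives the benchmark rate for independent samples (with $p\ge2$ in the last row).

| | First stage | Labels | Kernel | Largest $r$ | Bag size |
|---|---|---|---|---|---|
| [3] | independent | bounded | semi-definite | $1$ | $m^{\frac{\alpha(2r+1)}{h(2\alpha r+1)}}$ |
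| [2] | independent | bounded | indefinite | $2$ | $m^{\frac{\alpha(2r+3)}{h(2\alpha r+1)}}$ |
| [1] | independent | (1.2) | indefinite | $2$ | $m^{\frac{\alpha(2r+3)}{h(2\alpha r+1)}}$ |
| This paper | $\beta$-mixing | any $p>1$ | indefinite | no limit | $m^{\frac{2\alpha r}{h(2\alpha r+1)}}$ |

Bachoc et al. [6] reduce the bag size for a Gaussian kernel $K$ by using more than Hölder continuity. For independent one-stage data, the benchmark rate under finitely many noise moments is proved for kernel ridge regression in [7] and for random features in [8].

Our main contribution concerns dependent samples. Dong and Sun [9] studied distribution regression with dependent samples, and Sun and Wu [10] studied one-stage indefinite kernel networks. For positive semi-definite kernels, capacity-dependent upper bounds are due to Blanchard and Zadorozhnyi [11] and to Sun and Lin [12]. The latter is the closest earlier work. It applies a covariance inequality under strong mixing, and the variance estimate behind regime I is of the same kind. Conditions under which dependence does not slow learning are given in [13, 14], and lower bounds for finite-dimensional Markovian regression in [15].

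To our knowledge, the matching lower bounds, and the rates in regimes II–IV, are new even for one-stage regression with a Mercer kernel. They have three consequences.

- No polynomial mixing condition preserves the benchmark rate, even for bounded labels, since $\varrho>1/\alpha$ in regime I. Geometric mixing costs exactly the replacement of $m$ by $m/\log m$.
- Inserting the effective sample size $m^{b/(b+1)}$ into the independent rate $m^{-\vartheta_0r/(2r+\vartheta_0/\alpha)}$ always gives a strictly slower rate than (1.7).
- In regime IV, faster decay of the singular values does not help.

Several ingredients come from earlier work. Reweighting to control a largest eigenvalue, and its analysis by duality and Gaussian rounding, come from robust mean estimation [16, 17]. The powers of $Y_i$ in (1.3) adapt this idea to a conditional moment bound. Iterating on residuals is the classical remedy for saturation [18]. Proposition 3.2 applies the Goldstein–Berbee coupling [19] at all dyadic scales, together with a Gaussian form of vector contraction [20]. Its variance terms are of the type introduced in [21]. The lower bound uses Assouad's method [22].

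Some questions remain open here. There is a logarithmic gap when $b=s$ or $bs=1$. We do not optimize the dependence on $\delta$ under mixing, and Theorem 2 does not address the term $N^{-h/2}$. As in [1], the tuning uses the exponents in the assumptions.

Section 2 gives a deterministic error decomposition, Section 3 estimates its random terms, and Section 4 proves the main results.

## 2. Preliminary results and error decomposition

Equip $\mathbb R^m$ with $\langle\mathbf a,\mathbf b\rangle_m=\frac1m\sum_ia_ib_i$. Let $H$ be the $\ell^2$ space indexed by the singular values, and let $T=\operatorname{diag}(\sigma_\ell)$. By orthonormality,
$$\mathbb E\,\Phi(\mu_1)\otimes\Phi(\mu_1)=\mathbb E\,\Psi(\mu_1)\otimes\Psi(\mu_1)=T.$$
For $w\in H$ put
$$|w|=\|(T+t)^{1/2}w\|,\qquad|w|_-=\|(T+t)^{-1/2}w\|.$$
Then $\|\langle w,\Phi\rangle\|_\rho\le|w|$ and $\sqrt t\|w\|\le|w|$. Moreover $f_\rho=\langle w_\rho,\Phi\rangle$ almost everywhere, where $w_\rho=T^{r-1/2}g$ satisfies $\|w_\rho\|\lesssim1$.

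Define sampling operators from $H$ to $\mathbb R^m$ by
$$S_0w=(\langle w,\Phi(\mu_i)\rangle)_i,\qquad\hat S_0w=(\langle w,\Phi(\hat\mu_i)\rangle)_i.$$
Define $S_1$ and $\hat S_1$ in the same way from $\Psi$. Put $\hat T_l=\hat S_l^*\hat S_l$ and
$$\varepsilon=\sum_{l=0,1}\Big(\|(T+t)^{-1/2}(S_l^*S_l-T)\|+\|\hat S_l-S_l\|\Big).$$
In this section and in Proposition 3.1 we assume that
$$\varepsilon\le D'\sqrt t,\tag{2.1}$$
and constants may depend on $D'$.

**Lemma 2.1.** *For $l\in\{0,1\}$ and $w\in H$,*
$$|w|\asymp\|\hat S_lw\|_m+\sqrt t\|w\|,\qquad|(\hat T_l-T)w|_-\lesssim\frac\varepsilon{\sqrt t}|w|,\qquad|(\hat T_l+t)^{-1}w|\lesssim|w|_-.$$

*Proof.* The definition of $\varepsilon$ gives
$$\big|\|S_lw\|_m^2-\|T^{1/2}w\|^2\big|\le\varepsilon\|w\||w|,\qquad\|(\hat S_l-S_l)w\|_m\le\varepsilon\|w\|.$$
By (2.1), $\|S_lw\|_m$ and $\|\hat S_lw\|_m$ are $\lesssim|w|$. Conversely,
$$|w|^2\le\|S_lw\|_m^2+t\|w\|^2+D'\sqrt t\|w\||w|.$$
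Absorbing the last term and replacing $S_l$ by $\hat S_l$ proves the first claim.

The same two estimates now give $|\langle(\hat T_l-T)w,w\rangle|\lesssim\varepsilon t^{-1/2}|w|^2$. This is the second claim, because $\hat T_l-T$ is self-adjoint. Finally, for $w'=(\hat T_l+t)^{-1}w$, the first claim gives $|w'|^2\lesssim\langle w,w'\rangle\le|w|_-|w'|$. □

Let $G=\hat S_0\hat S_1^*$. With $\mathbf a=mc$ we have $f_c=\langle\hat S_1^*\mathbf a,\Phi\rangle$, and the objective in (1.1) is $\|G\mathbf a-\mathbf y\|_m^2+t^2\|\mathbf a\|_m^2$. Hence
$$\mathcal A_\lambda(\mathbf y)=\langle\mathcal L\mathbf y,\Phi\rangle,\qquad\mathcal L=\hat S_1^*(t^2+G^*G)^{-1}G^*,$$
and $\mathcal U=\{G\mathbf a:\|G\mathbf a\|_m^2+t^2\|\mathbf a\|_m^2\le1\}$. Write $\|\mathbf b\|_*=\max_{\mathbf u\in\mathcal U}\langle\mathbf b,\mathbf u\rangle_m$, so that $\|\mathbf b\|_*\le\|\mathbf b\|_m$.

The operators $\hat T_1\hat T_0$ and $G^*G$ have the same nonzero spectrum, and $(t^2+\hat T_1\hat T_0)\hat S_1^*=\hat S_1^*(t^2+G^*G)$. Therefore $R=I-\mathcal L\hat S_0$ equals $t^2(t^2+\hat T_1\hat T_0)^{-1}$, and
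$$R\hat T_1\hat T_0=t^2(I-R),\qquad R\hat S_1^*=t^2\hat S_1^*(t^2+G^*G)^{-1}.\tag{2.2}$$

**Lemma 2.2.** *For $\mathbf a,\mathbf b\in\mathbb R^m$ and $w\in H$,*
$$|\hat S_1^*\mathbf a|\lesssim\|G\mathbf a\|_m+t\|\mathbf a\|_m,\qquad|\mathcal L\mathbf b|\lesssim\|\mathbf b\|_*,\tag{2.3}$$
$$|Rw|\lesssim|w|,\qquad|Rw|\lesssim t|w|_-,\qquad|R\hat T_1w|\lesssim t^2|w|_-.\tag{2.4}$$

*Proof.* For $w=\hat S_1^*\mathbf a$, Lemma 2.1 with $l=1$ gives $\|w\|^2=\langle\mathbf a,\hat S_1w\rangle_m\lesssim\|\mathbf a\|_m|w|$. The case $l=0$ then gives
$$|w|^2\lesssim\|G\mathbf a\|_m^2+t\|\mathbf a\|_m|w|,$$
which proves the first bound in (2.3).

For $\mathbf a=(t^2+G^*G)^{-1}G^*\mathbf b$, the number $A^2=\|G\mathbf a\|_m^2+t^2\|\mathbf a\|_m^2$ equals $\langle\mathbf b,G\mathbf a\rangle_m\le A\|\mathbf b\|_*$. This proves the second bound.

Consequently $|Rw|\lesssim|w|+\|\hat S_0w\|_m\lesssim|w|$. By (2.2) and (2.3), $|R\hat S_1^*\mathbf a|\lesssim t\|\mathbf a\|_m$, and hence $|R\hat T_1w'|\lesssim t|w'|$ for all $w'$.

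Writing $w=(\hat T_1+t)w'$, we get $|Rw|\lesssim t|w'|\lesssim t|w|_-$. Writing instead $w=(\hat T_0+t)w'$, we get
$$|R\hat T_1w|=|t^2(I-R)w'+tR\hat T_1w'|\lesssim t^2|w'|\lesssim t^2|w|_-.\qquad\square$$

**Proposition 2.1.** *Let $q\ge r/2$, and let $\hat f$ be obtained from (1.4) with any label vector $\tilde{\mathbf y}$ in place of $(\hat\omega_iy_i)_i$. Then*
$$\|\hat f-f_\rho\|_\rho\lesssim t^r+\varepsilon+\|\tilde{\mathbf y}-S_0w_\rho\|_*.$$

*Proof.* We have $f^{(n)}=\langle w_n,\Phi\rangle$, where $w_0=0$ and
$$w_n-w_\rho=R(w_{n-1}-w_\rho)+\mathcal L(\tilde{\mathbf y}-\hat S_0w_\rho).$$
Lemma 2.2 and $\|(\hat S_0-S_0)w_\rho\|_m\lesssim\varepsilon$ give
$$|w_q-w_\rho|\lesssim|R^qw_\rho|+\varepsilon+\|\tilde{\mathbf y}-S_0w_\rho\|_*.$$

It remains to bound $|R^qw_\rho|$. Let $H_t$ be the span of the coordinates with $\sigma_\ell\ge t$. For $w\in H_t$,
$$w=\hat T_1\hat T_0T^{-2}w+(T-\hat T_1)T^{-1}w+\hat T_1(T-\hat T_0)T^{-2}w.$$
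Apply $R$, and use (2.2), (2.4) and Lemma 2.1. This yields
$$|Rw-(I-R)t^2T^{-2}w|\lesssim\frac\varepsilon{\sqrt t}\big(t|T^{-1}w|+t^2|T^{-2}w|\big)\lesssim\varepsilon\|w\|.$$
Thus $|R^nw|\lesssim|R^{n-1}t^2T^{-2}w|+\varepsilon\|w\|$ for $1\le n\le q$.

Let $\bar w$ be the projection of $w_\rho$ onto $H_t$. Since $t^2T^{-2}$ is a contraction on $H_t$ and $r\le2q$, iteration gives
$$|R^q\bar w|\lesssim|t^{2q}T^{-2q}\bar w|+\varepsilon\lesssim t^r+\varepsilon.$$
Finally, $|R^q(w_\rho-\bar w)|\lesssim|w_\rho-\bar w|\lesssim t^r$. □

## 3. Error analysis

In this section $N^{-h}\le t\le1$. For a function of $\xi=(\mu,\hat\mu,y)$, let $P$ denote its expectation and $P_m$ its average over $\xi_1,\dots,\xi_m$. Put $Y=\max\{1,|y|\}$ and $z=(T+t)^{-1/2}\Phi(\hat\mu)$.

**Lemma 3.1.** *We have $\|z\|^2\le\kappa^2/t$, $P(Y^p\|z\|^2)\lesssim d$, and $P(Y^p\langle z,v\rangle^2)\lesssim1$ for $\|v\|\le1$.*

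*Proof.* The first bound is immediate. For the others, Assumptions 1 and 2 give $\mathbb E[Y^p|\mu,\hat\mu]\le1+M^p$, so the factor $Y^p$ can be dropped. Jensen's inequality gives
$$P\|\Phi(\hat\mu)-\Phi(\mu)\|^2+P\|\Psi(\hat\mu)-\Psi(\mu)\|^2\le2L^2(B/N)^h.\tag{3.1}$$
Hence $z^\circ=(T+t)^{-1/2}\Phi(\mu)$ satisfies $P\|z-z^\circ\|^2\lesssim1$. Also $P\langle z^\circ,v\rangle^2\le1$, and $P\|z^\circ\|^2=\sum_\ell\sigma_\ell/(\sigma_\ell+t)\lesssim d$ by Assumption 5. □

Consider measurable functions $\zeta_v$ of $\xi$, indexed by the unit ball of a separable Hilbert space. Let $Z$ be an integrable function of $\xi$ with values in that space, and let $F\ge0$ be a measurable function of $\xi$. We say that $(\zeta_v)$ has *type $(Z,F)$* if
$$\zeta_0=0,\qquad|\zeta_v-\zeta_{v'}|\le|\langle Z,v-v'\rangle|,\qquad|\zeta_v|\le F.$$
Its *deviation* is $\sup_v|(P_m-P)\zeta_v|$.

We use five such families. Let $F_\eta=Y^{2-p}/\eta$, and let $[a]_F$ denote $a$ clipped to $[-F,F]$. The first two are
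$$\zeta_v^{(1)}=[y\langle z,v\rangle]_{F_\eta},\qquad\zeta_v^{(2)}=\min\{\eta Y^p\langle z,v\rangle^2,F_\eta\}.$$
Both have type $(2Yz,F_\eta)$. For the second family, this holds because the quadratic branch ends at $|\langle z,v\rangle|=Y^{1-p}/\eta$, where its slope is $2Y$.

The other three are linear families $\langle Z,v\rangle$, of type $(Z,\|Z\|)$, with $Z$ equal to
$$f_\rho(\mu)z,\qquad(T+t)^{-1/2}\Phi(\mu)\otimes\Phi(\mu),\qquad(T+t)^{-1/2}\Psi(\mu)\otimes\Psi(\mu).$$
The last two take values in the Hilbert–Schmidt operators. As in Lemma 3.1, all three satisfy
$$\|Z\|^2\lesssim1/t,\qquad P\|Z\|^2\lesssim d,\qquad\sup_{\|v\|\le1}P\langle Z,v\rangle^2\lesssim1.\tag{3.2}$$
For the operator-valued families, the last bound follows from $P\|v^*z^\circ\|^2\le\|v\|_{HS}^2$ and its analogue for $\Psi$.

Call the five deviations $\Delta_1,\dots,\Delta_5$. Then
$$\varepsilon\le\Delta_4+\Delta_5+\sum_{l=0,1}\|\hat S_l-S_l\|_{HS}.\tag{3.3}$$

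**Proposition 3.1.** *Under (2.1),*
$$\|(\hat\omega_iy_i)_i-S_0w_\rho\|_*\lesssim\eta+\Delta_1+\Delta_2+\Delta_3,\tag{3.4}$$
$$\|\mathbf y-S_0w_\rho\|_*\lesssim\|(P_m-P)(yz)\|+\Delta_3.\tag{3.5}$$

*Proof.* By (2.3) there is a constant $C_1\ge1$ such that each $\mathbf u\in\mathcal U$ has the form $u_i=C_1\langle z_i,v\rangle$ with $\|v\|\le1$. Assumption 2 gives $P(yz)=P(f_\rho(\mu)z)$, and (3.5) follows.

For $\omega\in[0,1]$ we have $|\omega a-[a]_F|\le\omega a^2/F+(1-\omega)F$. Therefore
$$|\omega y\langle z,v\rangle-\zeta_v^{(1)}|\le\omega\eta Y^p\langle z,v\rangle^2+(1-\omega)Y^{2-p}/\eta.$$
Fix $\mathbf u$ and $v$ as above. Since $\mathbf u/C_1\in\mathcal U$, the sample average of the right side, with weights $\hat\omega_i$, is at most $\Gamma(\hat\omega)/\eta$. With $\omega=1$, its expectation is $\lesssim\eta$ by Lemma 3.1. Inserting $P_m\zeta_v^{(1)}$, $P\zeta_v^{(1)}$ and $P(y\langle z,v\rangle)$ in turn, we obtain
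$$C_1^{-1}\langle(\hat\omega_iy_i)_i-S_0w_\rho,\mathbf u\rangle_m\le\Gamma(\hat\omega)/\eta+\Delta_1+C\eta+\Delta_3.\tag{3.6}$$

We now bound $\Gamma(\hat\omega)$. Let $W$ range over the positive operators of trace at most one on the span of $z_1,\dots,z_m$. The minimax theorem for bi-affine functions on compact convex sets gives
$$\begin{aligned}\Gamma(\hat\omega)&\le C_1^2\min_\omega\max_W\frac1m\sum_i\big(\omega_i\eta^2Y_i^p\langle z_i,Wz_i\rangle+(1-\omega_i)Y_i^{2-p}\big)\\&=C_1^2\,\eta\max_WP_m\min\{\eta Y^p\langle z,Wz\rangle,F_\eta\}.\end{aligned}$$
Let $\gamma$ be a centered Gaussian vector with covariance $W$. For each $i$, we have $\langle z_i,\gamma\rangle^2\ge\langle z_i,Wz_i\rangle$ with probability at least $1/4$. Rescaling $\gamma$ into the unit ball, we see that the last average is at most
$$4\,\mathbb E_\gamma\max\{1,\|\gamma\|^2\}\cdot\sup_vP_m\zeta_v^{(2)}\le8\big(\sup_vP\zeta_v^{(2)}+\Delta_2\big).$$
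Lemma 3.1 gives $P\zeta_v^{(2)}\lesssim\eta$. Hence $\Gamma(\hat\omega)/\eta\lesssim\eta+\Delta_2$, and (3.6) proves (3.4). □

The first two families are nonlinear, so a covariance inequality does not control their suprema. We prove a contraction inequality for this purpose, starting with independent sums.

**Lemma 3.2.** *Let $X_a(v)$ be finitely many independent centered processes on the unit ball, with $X_a(0)=0$. Suppose that*
$$|X_a(v)-X_a(v')|\le\sum_i|\langle Z_{ai},v-v'\rangle|$$
*for finitely many random vectors $Z_{ai}$. With $V_a=\sum_i\|Z_{ai}\|$,*
$$\mathbb E\sup_v\Big|\sum_aX_a(v)\Big|\le6\Big(\sum_a\mathbb EV_a^2\Big)^{1/2}.$$

*Proof.* Let $\gamma_a$ and $\gamma_{ai}$ be independent standard normal variables. By symmetrization, and because the processes vanish at $0$, the left side is at most $4\sqrt{\pi/2}\,\mathbb E\sup_v\sum_a\gamma_aX_a(v)$.

Condition on the data and omit any zero vectors $Z_{ai}$. The Cauchy–Schwarz inequality gives
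$$|X_a(v)-X_a(v')|^2\le\sum_i\frac{V_a}{\|Z_{ai}\|}\langle Z_{ai},v-v'\rangle^2.$$
The Sudakov–Fernique inequality [23, Theorem 7.2.11] says that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. The conditional expected supremum is therefore at most
$$\mathbb E_\gamma\Big\|\sum_{a,i}\gamma_{ai}\big(V_a/\|Z_{ai}\|\big)^{1/2}Z_{ai}\Big\|\le\Big(\sum_aV_a^2\Big)^{1/2}.$$
Taking expectations completes the proof. □

We also use the Goldstein–Berbee coupling [19, Chapter 5]. On an enlarged probability space there is a copy $(\xi_i^*)_{i\ge1}$ of $(\xi_i)_{i\ge1}$, independent of $(\xi_i)_{i\le0}$, such that
$$\mathbb P(\xi_i\ne\xi_i^*\text{ for some }i\ge j)\le\beta(j)\qquad\text{for every }j\ge1.\tag{3.7}$$

**Proposition 3.2.** *Let $(\zeta_v)$ have type $(Z,F)$ and deviation $\Delta$. For $j\in\mathcal D$, let $G_j$ be a measurable set and let $a_j\ge0$. Suppose that, for every copy $\xi$ of $\xi_1$ and every event $A$ on the same probability space with $\mathbb P(A)\le\beta_j$,*
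$$\frac jm\,\mathbb E\big[\|Z(\xi)\|^2\mathbf 1_{G_j}(\xi)\mathbf 1_A\big]\le a_j^2,\qquad\mathbb E\big[F(\xi)\mathbf 1_{G_j^c}(\xi)\mathbf 1_A\big]\le a_j.\tag{3.8}$$
*Then, for $\Lambda>0$ and $2\le J\in\mathcal D$, and with an absolute constant $C$,*
$$\mathbb P(\Delta\ge\Lambda)\le\frac C\Lambda\sum_{j\in\mathcal D,\ j<J}a_j+\frac{2m\beta(J)}J.$$

*Proof.* Choose $\bar m\in\mathcal D$ with $m\le\bar m<2m$. For $n\in\mathcal D$ with $n\le\bar m$, concatenate $\bar m/n$ independent copies of $(\xi_1,\dots,\xi_n)$. Let $\Delta^{(n)}$ be the deviation computed from the first $m$ terms of this sequence, and put $E_n=\mathbb E\min\{\Lambda,\Delta^{(n)}\}$. Then $\mathbb P(\Delta\ge\Lambda)\le E_{\bar m}/\Lambda$.

For $n=1$ the terms are independent. The functions $\zeta_v\mathbf 1_{G_1^c}$ contribute at most $2a_1$ to $E_1$. For $\zeta_v\mathbf 1_{G_1}$, replace the expectation by an independent sample using Jensen's inequality, and apply Lemma 3.2. This contributes at most $12a_1$, so $E_1\le14a_1$.

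Now consider the sequence made of independent blocks of length $2n$. There are at most $m/n$ blocks. Index each block as $(\xi_{1-n},\dots,\xi_n)$. Apply (3.7) independently in each block, and replace the second half by $(\xi_1^*,\dots,\xi_n^*)$. The new sequence consists of independent blocks of length $n$. The two sample averages of $\zeta_v$ differ by
$$\frac1m\sum_{\text{blocks}}\ \sum_{i=1}^n\big(\zeta_v(\xi_i)-\zeta_v(\xi_i^*)\big),\tag{3.9}$$
where positions beyond $m$ are omitted.

Fix $j\in\mathcal D$ with $j\le n$ and $j<J$, and consider the terms with $j\le i<2j$. In each block they vanish outside the event $A$ in (3.7), which has probability at most $\beta_j$. Split $\zeta_v$ into its parts on $G_j$ and on $G_j^c$.

The parts on $G_j$ give independent block sums. These are centered, because $\xi_i$ and $\xi_i^*$ have the same law. Lemma 3.2 applies with
$$V_a=\mathbf 1_A\sum_{i}\big((\|Z\|\mathbf 1_{G_j})(\xi_i)+(\|Z\|\mathbf 1_{G_j})(\xi_i^*)\big),$$
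where $i$ runs over at most $j$ indices. By (3.8) and Minkowski's inequality, $\mathbb EV_a^2\le4jma_j^2$. The expected supremum of this part of (3.9) is therefore at most $12\sqrt{j/n}\,a_j$.

By the triangle inequality and (3.8), the parts on $G_j^c$ contribute at most $2(j/n)a_j$.

Terms with $i\ge J$ occur only if $n\ge J$. They all vanish outside an event of probability at most $(m/n)\beta(J)$.

Since $x\mapsto\min\{\Lambda,x\}$ is increasing and subadditive, we conclude that
$$E_{2n}\le E_n+14\sum_{j\in\mathcal D,\ j\le n,\ j<J}\sqrt{\frac jn}\,a_j+\Lambda\frac mn\beta(J)\mathbf 1_{\{n\ge J\}}.$$
Summing the geometric series over $n\in\mathcal D$ proves the claim. □

**Proposition 3.3.** *Under (1.6), each of $\Delta_1,\dots,\Delta_5$ satisfies*
$$\mathbb P(\Delta_i\ge\Lambda)\le C_D\,\eta/\Lambda+2m\beta(J)/J.$$

*Proof.* It suffices to verify (3.8) with $a_j=C_D\sqrt{U_j}$ for $j<J$, since only these $j$ enter the proof of Proposition 3.2. Put $n_j=\min\{\beta_j,jd/m\}$. We may assume that $\beta_j>0$. Then
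$$\frac{j\beta_j}{mt}=n_j\max\Big\{\frac j{mt},\frac{\beta_j}{td}\Big\}.\tag{3.10}$$

For the three linear families, let $G_j$ be the whole space. By (3.2), the first expression in (3.8) is
$$\lesssim\min\Big\{\frac{jd}m,\frac{j\beta_j}{mt}\Big\}.$$
This minimum is at most $Dn_j$, because $j\le Dmt$. By (3.10) and $n_j\le1$, it is thus at most $DU_j$.

For the two nonlinear families, put
$$\Theta=\min\{1,\,jY^p\|z\|^2/m\},\qquad G_j=\{jY^p\|z\|^2\le m\}.$$
Both $\frac jm\|Z\|^2\mathbf 1_{G_j}$ and $\eta F_\eta\mathbf 1_{G_j^c}$ are at most $4Y^{2-p}\Theta$. We claim that
$$\mathbb E[Y^{2-p}\Theta\mathbf 1_A]\lesssim U_j.\tag{3.11}$$

Lemma 3.1 gives $\mathbb E[\Theta\mathbf 1_A]\lesssim n_j$, which settles $p=2$. If $p<2$, use Hölder's inequality with exponents $\frac p{2-p}$ and $\frac p{2p-2}$. Since $\Theta\le1$, the left side of (3.11) is at most
$$(\mathbb EY^p)^{2/p-1}(\mathbb E[\Theta\mathbf 1_A])^{2-2/p}\lesssim n_j^{\vartheta_0}.$$

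If $p>2$, then $Y^{2-p}\le1$ gives the bound $Cn_j$. Moreover $ps=p-2$, so
$$Y^{2-p}\Theta^s\le(j\|z\|^2/m)^s\lesssim(j/(mt))^s.$$
Hölder's inequality then gives the second bound
$$C\Big(\frac j{mt}\Big)^s\mathbb E[\Theta^{1-s}\mathbf 1_A]\lesssim n_j^{1-s}\Big(\frac{j\beta_j}{mt}\Big)^s.$$
The two bounds and (3.10) prove (3.11).

Finally, $\sqrt{U_j}\le D\eta$ by (1.6), so $U_j/\eta\le D\sqrt{U_j}$. Both conditions in (3.8) follow. □

## 4. Proof of main results

*Proof of Theorem 1.* Apply Proposition 3.3 to the five deviations. Apply also Markov's inequality and (3.1) to $\sum_l\|\hat S_l-S_l\|_{HS}^2$. With confidence $1-\delta-10m\beta(J)/J$,
$$\sum_{i=1}^5\Delta_i\le C_{\delta,D}\,\eta,\qquad\sum_l\|\hat S_l-S_l\|_{HS}\le C_\delta N^{-h/2}.$$
By (3.3) and (1.6), condition (2.1) then holds with $D'$ depending only on $\delta$, $D$ and the fixed constants. Propositions 2.1 and 3.1 give the result. □

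*Proof of Corollary 1.* Constants in this proof may depend on $\delta$. We have $t=\eta^{1/r}\le1$. Since $r\ge\frac12$, we also have $t\ge\eta^2\ge N^{-h}$.

Assume polynomial mixing. Choose $2\le J\in\mathcal D$ with $J\asymp m^{1/(b+1)}$ and $10m\beta(J)/J\le\delta/2$. From (1.7),
$$\vartheta\le(1+s_b)\frac b{b+1}\le(2r+\varrho)\frac b{b+1}.$$
Hence
$$t\ge m^{-\vartheta/(2r+\varrho)}\ge m^{-b/(b+1)}.\tag{4.1}$$
In particular $J\lesssim mt$ and $d\le m$. We claim that
$$\mathcal B_{m,\lambda}(J)^2\lesssim m^{-\vartheta}t^{-\varrho}.\tag{4.2}$$

Let $j_*=(m/d)^{1/(b+1)}$, so that $j_*^{-b}=j_*d/m$. By (1.5),
$$U_j\lesssim\begin{cases}(jd/m)^{\vartheta_0}\min\{1,j^{-b}/(td)\}^s,&j\le j_*,\\[2pt] j^{-b\vartheta_0}\min\{1,j/(mt)\}^s,&j\ge j_*.\end{cases}\tag{4.3}$$
The two expressions agree at $j_*$. In each regime we bound the dyadic sum by geometric series.

- *Regime I.* The first expression increases like $j$ up to $j=(td)^{-1/b}$, and then decreases like $j^{1-bs}$. The second decreases at least like $j^{s-b}$, where $b>1>s$. Hence $\mathcal B_{m,\lambda}(J)^2\lesssim(d/m)(td)^{-1/b}$.
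- *Regimes II and III.* Replace each minimum by its second entry. The resulting bound increases up to $j_*$ and decreases afterwards. Its value at $j_*$ is $(td)^{-s}(d/m)^\vartheta$.
- *Regime IV.* After the same replacement, the bound increases on both ranges. Its value at $J$ is $\lesssim(mt)^{-s}m^{(s-b)/(b+1)}=t^{-s}m^{-\vartheta}$.

Substituting $d=t^{-1/\alpha}$ gives (4.2) in each case. By (4.1), the right side of (4.2) is at most $t^{2r}=\eta^2$. Theorem 1, with $\delta/2$ in place of $\delta$, now proves (1.9).

If $b=s$ or $bs=1$, each $U_j$ is still $\lesssim(td)^{-s}(d/m)^\vartheta=m^{-\vartheta}t^{-\varrho}$, and there are $O(\log m)$ terms. Thus $\mathcal B_{m,\lambda}(J)\lesssim\mathcal R_m\log m$, and Theorem 1 applies with the larger $\eta$.

Under geometric mixing take $J\asymp\log m$ with $10m\beta(J)/J\le\delta/2$. Then $\mathcal B_{m,\lambda}(J)^2\lesssim(d\log m/m)^{\vartheta_0}\le\eta^2$ and $t\ge\log m/m$. Theorem 1 applies again.

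For unit weights, use (3.5) in place of (3.4). Apply Proposition 3.2 to the linear family with $Z=yz$, taking $G_j$ to be the whole space. For $p\ge2$, Lemma 3.1 gives $P\|Z\|^2\lesssim d$ and $P\|Z\|^p\lesssim t^{1-p/2}d$. By Hölder's inequality, (3.8) holds with
$$a_j^2=C\,\frac{jd}m\min\Big\{1,\frac{\beta_j}{td}\Big\}^s.$$
The calculations above give $\sum_{j<J}a_j\lesssim\eta$ in regime I and under geometric mixing. The proof of Theorem 1 then applies unchanged. □

The lower bound rests on processes whose informative labels are rare and arrive in runs.

**Proposition 4.1.** *Let $0<t\le1$, $1\le d_0\le t^{-1/\alpha}$, $td_0\le\pi\le1$, $0<\nu\le1$ and $1\le n\le m$ be real numbers. Put*
$$V=\min\Big\{t^{2r},\ \pi\nu^{2-2/p},\ \nu^{1-2/p}\frac{nd_0}m\Big\}.$$
*There are kernels $k$ and $K$, with $K$ positive semi-definite, and a finite family of processes with a common marginal $\rho_{X_\mu}$, with the following properties. Each process satisfies Assumptions 1–5, $|y|\le M\nu^{-1/p}$, and*
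$$\beta(j)\le c_\beta\pi\nu\,\mathbf 1_{\{j<n\}}.$$
*For every estimator based on $(x_i,y_i)_{i\le m}$, some process in the family has $\mathbb P(\|\tilde f-f_\rho\|_\rho^2\ge cV)\ge1/32$.*

*Proof.* **The kernels.** Let $d_1=\lfloor d_0\rfloor$, $n_1=\lceil n\rceil$ and $c_0=\frac12\min\{1,c_\beta\}$. Take $\mathcal X=\{0,\dots,d_1\}$ and $k(a,a')=\mathbf 1_{\{a=a'\}}$. Then $X_\mu$ is the probability simplex with the Euclidean norm. Each $x_i$ will be a point mass $\delta_a$, so $\hat\mu_i=\mu_i$. The marginal will put mass $c_0\pi/d_1$ on each of $\delta_1,\dots,\delta_{d_1}$, and the rest on $\delta_0$. Define
$$K(u,v)=c_1\frac{td_1}\pi\sum_{a=1}^{d_1}u(a)v(a).$$
The only nonzero singular value is $c_0c_1t$, with multiplicity $d_1$. Also
$$\Phi(u)=\Psi(u)=(c_1td_1/\pi)^{1/2}(u(a))_{1\le a\le d_1}.$$
Since $td_1\le\pi$ and $t\le d_1^{-\alpha}$, Assumptions 3 and 5 hold for a small constant $c_1$.

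**The processes.** Let $\theta\in\{-1,1\}^{d_1}$ and $\pi_0=c_0\pi\nu\le\frac12$. Define $\chi>0$ by $\chi^2=c_2V/(\pi\nu^{2-2/p})$, where $c_2\le\frac18$ is a small constant.

At each time $i\in\mathbb Z$ place an independent seed. It is active with probability $\pi_1$, where $(1-\pi_1)^{n_1}=1-\pi_0$. Thus $\pi_1\le2\pi_0/n_1\le\pi\nu/n$. An active seed carries a pair $(\delta_a,y)$. Here $a$ is uniform on $\{1,\dots,d_1\}$, and $y=\pm M\nu^{-1/p}$ with probabilities $(1\pm\theta_a\chi)/2$.

If one of the seeds at times $i-n_1+1,\dots,i$ is active, let $(x_i,y_i)$ be the pair carried by the latest active one. Otherwise let $y_i=0$, and draw $x_i$ independently as follows. With probability $(c_0\pi-\pi_0)/(1-\pi_0)$ it is uniform on $\{\delta_1,\dots,\delta_{d_1}\}$, and otherwise it is $\delta_0$.

This process is stationary and has the stated marginal. Given $x_i=\delta_a$ with $a\ge1$, the label is nonzero with probability $\nu$. Hence Assumptions 1 and 2 hold, and
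$$f_\rho(\delta_0)=0,\qquad f_\rho(\delta_a)=\theta_aM\nu^{1-1/p}\chi,\qquad\|f_\rho\|_\rho^2=c_0c_2M^2V.$$
Since $V\le t^{2r}$, Assumption 4 holds when $c_2$ is small.

**Mixing.** Clearly $\beta(j)=0$ for $j\ge n_1$. Resampling the seeds at times $i\le0$ produces a copy of the future that is independent of the past. It equals the original future unless one of the last $n_1$ of those seeds is active in one of the two versions. Thus $\beta(j)\le2\pi_0\le c_\beta\pi\nu$ for all $j\ge1$.

**Testing.** The data are a function of at most $2m$ seeds and of independent variables whose law does not involve $\theta$. Suppose that $\theta$ and $\theta'$ differ in one coordinate. The squared Hellinger distance $\int(\sqrt{dQ}-\sqrt{dQ'})^2$ between the two laws $Q,Q'$ of a seed is at most
$$\frac{2\pi_1\chi^2}{d_1}\le\frac{2c_2d_0}{d_1m}\le\frac1{2m}.$$
The Hellinger affinity of the two data laws is therefore at least $(1-\frac1{4m})^{2m}\ge\frac12$. By Le Cam's inequality [22], the two error probabilities of any test sum to at least half the squared affinity, hence to at least $\frac18$.

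Estimate $\theta_a$ by the sign of $\tilde f(\delta_a)$, and let $\Xi\in[0,1]$ be the fraction of wrong signs. For uniform $\theta$ we get $\mathbb E\,\Xi\ge\frac1{16}$. Thus $\mathbb P(\Xi\ge\frac1{32})\ge\frac1{32}$ for some $\theta$. The claim follows from $\|\tilde f-f_\rho\|_\rho^2\ge\Xi\|f_\rho\|_\rho^2$. □

*Proof of Theorem 2.* Put $t=\mathcal R_m^{1/r}$ and $d=t^{-1/\alpha}$. We choose the parameters in Proposition 4.1 so that $V\gtrsim t^{2r}$.

Under polynomial mixing, the mixing condition holds if $\pi\nu\le n^{-b}$. If $bs\ge1$, take
$$d_0=d,\qquad\pi=td,\qquad\nu=1,\qquad n=(td)^{-1/b}.$$
Then $nd/m=t^{2r}\le t\le\pi$. Hence $n\le m$ and $V=t^{2r}$, and the labels are bounded by $M$.

If $bs<1$, take
$$(d_0,\pi)=\begin{cases}(d,\,1),&p\le2,\\(d,\,td),&0<s\le b,\\(1,\,t),&b<s,\end{cases}\qquad n=\Big(\frac m{d_0}\Big)^{\frac1{b+1}},\qquad\nu=\frac{n^{-b}}\pi.$$
By (4.1), $d_0\le m$, so $1\le n\le m$. Since $nd_0/m=\pi\nu$, the last two entries of $V$ both equal
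$$\pi\nu^{2-2/p}=\pi^{2/p-1}(d_0/m)^\vartheta=m^{-\vartheta}t^{-\varrho}=t^{2r}.$$
As $t^{2r}\le t\le\pi$, this also shows that $\nu\le1$.

Under geometric mixing take $d_0=d$. Take $(\pi,\nu)=(td,1)$ if $p\ge2$, and $(\pi,\nu)=(1,d\log m/m)$ if $p<2$. In both cases let $n=\log(1/(\pi\nu))/c'$, so that $\pi\nu=e^{-c'n}$ and the mixing condition holds. Then $n\asymp\log m$, which lies in $[1,m]$ for large $m$. By (1.8), $t^{2r}=(d\log m/m)^{\vartheta_0}$, and so $V\asymp t^{2r}$. □

*Proof of Theorem 3.* We use Talagrand's inequality in Bousquet's form [24]. For independent identically distributed data and a separable family with $|\zeta_v|\le F_0$ and $P\zeta_v^2\le\sigma^2$, it gives
$$\Delta\lesssim\mathbb E\Delta+\sigma\sqrt{\tau/m}+F_0\tau/m$$
with probability at least $1-e^{-\tau}$.

Take $\tau=\log(8/\delta)$. The choice of $\eta$ gives $\tau/m\lesssim\eta^2$, $d/m\le\eta^2$ and $N^{-h}\le\eta^2\le t\le1$. For $p=2$, Lemma 3.1 and (3.2) show that all five families have $\sigma\lesssim1$, $F_0\lesssim1/\eta$ and $P\|Z\|^2\lesssim d$. Lemma 3.2, applied with an independent second sample, gives $\mathbb E\Delta_i\lesssim\sqrt{d/m}$. Hence each $\Delta_i\lesssim\eta$ with probability at least $1-\delta/8$.

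The quantity $\sum_l\|\hat S_l-S_l\|_{HS}^2$ is an average of independent, bounded, nonnegative variables. By (3.1) and Bernstein's inequality, it is $\lesssim N^{-h}+\tau/m\lesssim\eta^2$ with probability at least $1-\delta/8$. On these events (2.1) holds with $D'$ independent of $\delta$. Propositions 2.1 and 3.1 prove the first claim.

For the second claim we use the Bernstein inequality in Hilbert spaces [25]. If $P\|Z\|^l\le\frac12l!\,\sigma^2F_0^{l-2}$ for all $l\ge2$, then
$$\|(P_m-P)Z\|\lesssim\sigma\sqrt{\tau/m}+F_0\tau/m$$
with probability at least $1-2e^{-\tau}$. Under (1.2), $Z=yz$ satisfies this condition with $\sigma^2\lesssim d$ and $F_0\lesssim t^{-1/2}\le1/\eta$. Thus $\|(P_m-P)(yz)\|\lesssim\eta\sqrt\tau$. Proposition 2.1 and (3.5) complete the proof. □
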